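# The Price of Sequential Auditing for f-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential auditor samples a mechanism until it can refute a privacy claim. Kutta, Dunsche, Wei and Zikas gave such an auditor for $f$-DP. Its significance level is asymptotic, and its sample size is within a logarithmic factor of the best test based on one given classifier. We construct an auditor that holds its level in finite samples while searching a whole VC class of classifiers. We compare it with an oracle that knows the mechanism and needs order $1/I$ samples, where $I$ is twice the squared Hellinger distance to privacy. If the class contains the likelihood ratio tests and the violation does not concentrate on rare events, our auditor needs at most $(1+o(1))I^{-1}\log\log(1/I)$ samples. The constant $1$ cannot be lowered. In the worst case over monotone likelihood ratios, the optimal overhead at sample size $n$ depends on the claim. It is $(1+o(1))\log\log n$ for approximate DP, $(\log n)^{1/2+o(1)}$ for pure DP and $(\log n)^{1+o(1)}$ for Gaussian DP.

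## 1 Introduction

A proof of Differential Privacy (DP) concerns an algorithm on paper, while users are exposed to its implementation. Auditors check the implementation by running it on two adjacent databases and testing whether the outputs are too easy to tell apart. Since a run can mean training a model, the number of runs is the main cost of an audit.

**f-DP Auditing.** An $f$-DP claim [7] bounds the errors of all classifiers by a curve $f$. Askin et al. [2] test the claim at one selected point of the curve. Koskela [12] certifies many points by sample splitting. Shi, Wang and Ma [19] scan a class of classifiers. They also show that uniform testing over all pairs whose optimal classifiers lie in the class requires finite VC dimension. These methods fix the sample size in advance.

**Sequential f-DP Auditing.** The right sample size depends on the unknown violation. González et al. [9] therefore audit $(\varepsilon,\delta)$-DP sequentially, and Kutta et al. [13] do so for $f$-DP with their algorithm APT. Their main theorem concerns a fixed classifier. It gives level $\gamma+o(1)$ as the burn-in grows, and eventual rejection if the classifier's error pair lies below $f$. At distance $\Delta$ from $f$, their sample size bound is $O_P(\Delta^{-2}\log(1/\Delta))$. They also treat updated classifiers under mixing and stabilization assumptions.

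**The Cost of Adaptation.** In practice the analyst knows neither the size of the violation nor the classifiers that reveal it. We determine the combined cost of both unknowns.

1) We give an auditor with finite-sample level $\gamma$ that selects and combines classifiers on the audited data.
2) We prove (Theorem 3.2) that it
   - a) replaces the factor $\log(1/\Delta)$ by $\log\log(1/\Delta)$, for all classifiers in a VC class at once,
   - b) and attains the optimal leading constant relative to the full information in the outputs, for violations that do not concentrate on rare events.
3) We find the worst-case cost for approximate, pure and Gaussian DP (Theorem 3.4). This shows that the restriction in b) cannot be dropped in general.

**Paper structure.** Section 2 sets up the benchmark. Section 3 contains the auditor and its guarantees. Section 4 treats examples and earlier work. All proofs are in the Appendix.

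## 2 Background

### 2.1 f-Differential Privacy

Let $P,Q$ be the output distributions on two adjacent databases, defined on a standard Borel space $\mathcal X$. We write $Pg=\int g\,dP$. A classifier is a set $A$ on which we guess $Q$. Its error pair is $(P(A),Q(A^c))$. A randomized classifier is covered by appending its seed to the output.

A *claim* is a convex, continuous, non-increasing function $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$ and $f(0)>0$. The pair $(P,Q)$ is *private* if $Q(A^c)\ge f(P(A))$ for all $A$. By convexity, this is equivalent to
$$tP(A)+(1-t)Q(A^c)\ \ge\ r(t):=\min_{\alpha}\{t\alpha+(1-t)f(\alpha)\}\tag{1}$$
for all $A$ and all $t\in[0,1]$. Private pairs form a convex set that is closed under post-processing.

The claim of $(\varepsilon,\delta)$-DP is $\max\{0,\,1-\delta-e^\varepsilon\alpha,\,e^{-\varepsilon}(1-\delta-\alpha)\}$. The claim of $\mu$-GDP is $\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

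### 2.2 Hypothesis testing and power analysis

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Our effect size is
$$I=I(P,Q):=2\inf_{(P',Q')\text{ private}}\{H^2(P,P')+H^2(Q,Q')\}.$$
Total variation is at most $H$, and $H^2$ is subadditive over products. Hence a level-$\gamma$ test with power $\gamma+\eta$ needs at least $2\eta^2/I$ pairs of outputs. Conversely, $O(1/I)$ pairs suffice when $(P,Q)$ is known, by the classical theory of tests between convex sets [14]. Thus $1/I$ is the oracle's sample size.

If some error pair lies at distance $\Delta$ below $f$, then $I\ge2\Delta^2$. So this benchmark is at least as demanding as $\Delta^{-2}$.

### 2.3 Sequential testing

The analyst draws independent pairs $(X_i,Y_i)\sim P\otimes Q$. An auditor is a possibly randomized stopping time $\tau$ at which the claim is rejected. It has *level* $\gamma$ if $\mathbb P(\tau<\infty)\le\gamma$ for every private pair. We keep $\gamma$ fixed and let the violation become small. The relevant sample size will be
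$$N(I):=I^{-1}\log\log(1/I).$$

## 3 Methodology

### 3.1 Sequential privacy auditing

The analyst chooses a class $\mathcal C$ of classifiers and a number $D\ge1$ such that
$$\mathbb E\sup_{A\in\mathcal C}\Big|\frac1n\sum_{i\le n}e_i1_A(x_i)\Big|\le\sqrt{D/n}\qquad\text{for all }n\text{ and }x_1,\dots,x_n,$$
where the $e_i$ are independent random signs. For a VC class, a universal multiple of the VC dimension will do [4, Ch. 13]. For the upper half-lines in $\mathbb R$, that is, all thresholds of a score, Doob's inequality gives $D=4$. For measurability, we assume that all members of $\mathcal C$ are pointwise limits of sequences from one countable subclass.

Each inequality in (1) corresponds to a function
$$Z_{t,A}(x,y)=r(t)-t1_A(x)-(1-t)1_{A^c}(y).$$
A *witness* is a finite convex combination of the $Z_{t,A}$ with $A\in\mathcal C$. Its values lie in an interval of length one, and its mean is non-positive under privacy. A combination pools evidence from several parts of the curve.

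We write $\mathbb EZ$ and $\sigma^2(Z)$ for the mean and variance of $Z(X_1,Y_1)$. Hats denote empirical versions with denominator $n$.

### 3.2 Sequential auditing scheme

**Algorithm 1.** For $j=3,4,\dots$, sample up to $n=n_j:=\lceil e^{j/\log j}\rceil$ pairs and put $\ell=\ell_j:=\log(5j(\log j)^2/\gamma)$. Stop and reject if an applicable rule fires.

- **R1 (always applied).** Some witness satisfies
$$\hat{\mathbb E}Z>\hat\sigma(Z)\sqrt{2\ell/n}+14\sqrt{D/n}+8(\ell/n)^{3/4}.$$
- **R2 (if $\mathcal C$ is the class of upper half-lines).** With $h=4\sqrt{\ell/n}$, some $A\in\mathcal C$ satisfies $U_h(\hat Q(A^c))<f(U_h(\hat P(A)))$. Here
$$U_h(p)=\min\{(\sqrt p+h)^2,\ 1-(\sqrt{1-p}-h)_+^2\}.$$
- **R3 (if moreover the claim is $(\varepsilon,0)$-DP with $\varepsilon>0$).** From each pair keep $X_i$ (label $B_i=0$) or $Y_i$ (label $B_i=1$) by a fair coin. Sort the kept values decreasingly, breaking ties by index. With $\pi=e^\varepsilon/(1+e^\varepsilon)$, put
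$$S_k=2^{-k/2}\sum_{i\le2^k}(B_{(i)}-\pi),\qquad 0\le k\le\log_2n.$$
The rule fires if $\sum_{k\in J}S_k>4\sqrt{|J|\ell}$ for some interval $J$ of indices. Repeat this with increasing order and labels $1-B_i$.

R1 maximizes a concave function over the witnesses and supplies all the power in our main theorem. R2 and R3 are needed in Section 3.3.

**Definition 3.1.** Let $s=dQ/d(P+Q)$ and $z=\min\{\alpha:f(\alpha)=0\}$.

- A pair is *attainable* (cf. [19]) if all sets $\{s>u\}$ and $\{s\ge u\}$ belong to $\mathcal C$ up to $(P+Q)$-null sets.
- A claim is *tame* if (i) $f(0)=1$ or $f'(0+)>-\infty$, and (ii) $z=1$ or $f'(z-)<0$.
- A sequence $(P_m,Q_m)$ with $0<I_m\to0$ is *diffuse* if there are private pairs $(P^\circ_m,Q^\circ_m)$ such that, whenever $(P_m+Q_m)(E_m)\to0$,
$$\int_{E_m}\Big\{(\sqrt{dP_m}-\sqrt{dP_m^\circ})^2+(\sqrt{dQ_m}-\sqrt{dQ_m^\circ})^2\Big\}=o(I_m).$$
- Let $(P_\theta,Q_\theta)$, $0\le\theta\le\theta_0$, be continuous in total variation, with $(P_0,Q_0)$ private. Let $\Lambda_\theta$ be the log-likelihood ratio of $P_\theta\otimes Q_\theta$ to $P_0\otimes Q_0$. The family is *normal* if, as $\theta\to0$, we have $I_\theta\sim\mathbb E_\theta\Lambda_\theta\sim J_0\theta^2$ for some $J_0>0$, and $\operatorname{Var}_\theta\Lambda_\theta=O(\theta^2)$.

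The $(\varepsilon,\delta)$, Gaussian and Laplace curves are tame. A diffuse violation is one that rare events do not carry. A normal family leaves the private set at a right angle. Section 4.1 gives examples.

**Theorem 3.2.** Fix a claim $f$, a class $\mathcal C$ and $\gamma,\eta\in(0,1)$. Let $\tau$ be the stopping time of Algorithm 1.

a) For every private pair, $\mathbb P(\tau<\infty)\le\gamma$.

b) Suppose the error pair of some $A\in\mathcal C$ lies below the graph of $f$, at Euclidean distance $\Delta>0$. Then, with a universal constant $C$,
$$\mathbb E\tau\le C\,\frac{D+\log(1/\gamma)+\log\log(16/\Delta)}{\Delta^2}.$$

c) If $f$ is tame, then along every diffuse sequence of attainable pairs,
$$\mathbb P\big(\tau\le(1+\eta)N(I_m)\big)\to1\qquad\text{and}\qquad\mathbb E\tau\le(1+o(1))N(I_m).$$

d) Let $\tau'$ be any auditor of level $\gamma$. Along every normal family,
$$\mathbb P_\theta\big(\tau'\le(1-\eta)N(I_\theta)\big)\le\gamma+\eta$$
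for all $\theta=e^{-u}$ with $u$ outside a set of asymptotic Lebesgue density zero.

**Remark 3.3.** Parts c) and d) give a sharp threshold on families to which both apply. Slightly above $N(I)$, Algorithm 1 has power tending to one. Slightly below it, at all but a vanishing fraction of scales, no auditor does appreciably better than rejecting at random. This holds even if the auditor knows the family.

Since $\gamma$ and $D$ do not enter the leading term, one can run countably many classes at levels $2^{-i}\gamma$ and retain c) for each. With unions of at most $i$ intervals as the $i$-th class, b) gives power one against every violation on $\mathbb R$.

### 3.3 Worst-case violations

We now allow violations on rare events. Let $\mathcal C$ be the upper half-lines. Call a pair on $\mathbb R$ *monotone* if $s$ has a non-decreasing version.

An auditor *achieves the overhead* $p_n$ if $\mathbb P(\tau\le n)\to1$ uniformly over monotone pairs with $nI\ge p_n$. In words, $p_n$ times the oracle's sample size always suffices.

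**Theorem 3.4.** Fix $\gamma,\eta,\delta\in(0,1)$ and $\varepsilon,\mu>0$. There are constants $C,c_1>0$ for which the following holds.

| Claim | Algorithm 1 achieves | No level-$\gamma$ auditor achieves |
|---|---|---|
| $(\varepsilon,\delta)$-DP | $(1+\eta)\log\log n$ | $(1-\eta)\log\log n$ |
| $(\varepsilon,0)$-DP | $C\sqrt{\log n}\,\log\log n$ | $c_1\sqrt{\log n}$ |
| $\mu$-GDP | $C\log n\,\log\log n$ | $(\log n)^{1-\eta}$ |

The last upper bound holds for every claim.

The three rows differ in how a violation can spread over the roughly $\log n$ scales of the tails. A positive $\delta$ absorbs the remote tails. Under pure DP, monotonicity makes the violated scales consecutive, so R3 can add them up. Under Gaussian DP, violated and satisfied scales can alternate.

## 4 Examples and Comparison

### 4.1 Standard mechanisms

**Proposition 4.1.** A sequence with $0<I_m\to0$ is diffuse in each of the following cases.

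i) The claim is $(\varepsilon,\delta)$-DP with $0<\delta<1$.

ii) The pairs are $(P_\theta,Q_\theta)$ with $\theta=\theta_m\to0$, the family is differentiable in quadratic mean at a private pair $(P_0,Q_0)$, and $\liminf I_\theta/\theta^2>0$.

iii) The outputs are the binary decisions of a classifier whose error pairs converge in $(0,1)^2$.

Moreover, suppose a witness $Z=-a(x)-b(y)$ has $P_0a=Q_0b=0$ and positive variance at a private pair $(P_0,Q_0)$. Then $dP_\theta=(1-\theta a)dP_0$, $dQ_\theta=(1-\theta b)dQ_0$ is a normal family satisfying ii).

Every point of the graph of $f$ in $(0,1)^2$ yields such a family. Take binary outputs with these errors, and let $Z$ correspond to a supporting line. So the constant in Theorem 3.2 c) is optimal for every tame claim, already in the fixed-classifier setting of [13].

Case ii) covers the miscalibrated Gaussian and Laplace mechanisms of [13], with claimed shift $\mu$ and true shift $\mu+\theta$. Their total variation exceeds the permitted value by order $\theta$, which gives $\liminf I_\theta/\theta^2>0$. Both are attainable by half-lines.

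### 4.2 Comparison to Prior Work

Parts a) and b) strengthen the level and power guarantees of [13, Theorem 3.1]. Skipping the checkpoints below a growing burn-in also makes the bound in a) tend to zero. Part c) uses all the information in the outputs, of which a single classifier generally retains only a part.

The iterated logarithm goes back to Farrell [8] for one-parameter exponential families. Our proof of d) follows his disjoint-window argument. See [1] for a general version and [6] for lower bounds at most scales. Spending the level over epochs is standard [10].

The closest recent result is by Saha and Ramdas [17]. They obtain the iterated-logarithm order, and a bound of the form b), for a total variation ball around a known distribution on a finite alphabet. They do not obtain the leading constant. Part c) does so for an infinite-dimensional null hypothesis with both distributions unknown.

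R2 is the test of [19] with a narrower band. That paper obtains pointwise separation rates up to logarithmic factors. Theorem 3.4 measures separation by $I$ and identifies the power of the logarithm.

Our mixtures are an instance of Schervish's representation of scoring rules [18]. A logarithmic loss from thresholding is known for simple hypotheses [16], and Appendix B.1 proves an analogue for privacy claims. The Gaussian lower bound adapts the moment-matching method for orthant hypotheses [3, 11].

Our results assume independent runs and do not cover dependent canaries. The constants in Algorithm 1 are conservative, and we make no claim about its speed at small sample sizes. The last two rows of Theorem 3.4 leave lower-order factors open.

## A Proofs and Technical Details

The checkpoints satisfy $n_j\ge16$, $n_{j+1}\le2n_j$ and $n_{j+1}/n_j\to1$. Also $\ell_j\sim\log\log n_j$ and
$$\max\{2,\log\log n_j\}\le\ell_j\le\log(1/\gamma)+C\log\log n_j.$$

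Besides textbook inequalities [4], we use three results.

**Bousquet's inequality [5].** Let $S$ be the supremum of the empirical means of $n$ i.i.d. observations over a countable class of centered functions, bounded by $1$ and with variances at most $\sigma^2$. With probability at least $1-e^{-y}$,
$$S\le\mathbb ES+\sqrt{2y(\sigma^2+2\mathbb ES)/n}+y/(3n).$$

**Wellner's inequality [21].** Let $F_n$ be the empirical distribution function of $n$ uniform variables, and let $0<a\le1$. For $\lambda\ge1$, the event $\sup_{a\le u\le1}F_n(u)/u\ge\lambda$ has probability at most $\exp\{-na(\lambda\log\lambda-\lambda+1)\}$. For $0\le\lambda\le1$, the same bound holds for $\inf_{a\le u\le1}F_n(u)/u\le\lambda$.

**Sion's theorem [20].** For a separately continuous convex-concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged.

### A.1 Proof of Theorem 3.2 a) and b)

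**Lemma A.1.** For any pair and any checkpoint, each of the following events has probability at least $1-e^{-\ell}$.

1. For every witness, $\hat{\mathbb E}Z-\mathbb EZ$ is at most the right side of R1.
2. For every upper or lower half-line $A$, we have $|\hat P(A)^{1/2}-P(A)^{1/2}|\le4\sqrt{\ell/n}$, and likewise for $Q$.
3. Every sum in R3 is within $4\sqrt{|J|\ell}$ of its conditional mean given the kept values.

*Proof.* 1. Put $\rho=\sqrt{D/n}$ and $\zeta=\sqrt{\ell/n}$. We may assume $\zeta\le1$. A witness is a constant minus a mixture $V$ of functions $t1_A(x)-(1-t)1_A(y)$. Symmetrization gives $\mathbb E\sup|\hat{\mathbb E}V-\mathbb EV|\le4\rho$. Contraction gives $\mathbb E\sup|\hat{\mathbb E}V^2-\mathbb EV^2|\le16\rho$. One observation changes $\hat\sigma^2$ by at most $1/n$. By McDiarmid's inequality, except with probability $e^{-\ell}/2$,
$$\sup_Z|\hat\sigma^2(Z)-\sigma^2(Z)|\le24\rho+\zeta.\tag{2}$$

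Let $k_0=\lceil\sqrt\ell\rceil$ and $y=\ell+\log(2k_0)$, so that $y\le\ell+\sqrt\ell$. For $k=1,\dots,k_0$, apply Bousquet's inequality to the witnesses with $\sigma(Z)\le k/(2k_0)$. For each $Z$ use the smallest admissible $k$. Except with probability $e^{-\ell}/2$,
$$\hat{\mathbb E}Z-\mathbb EZ\le8\rho+\frac{k}{2k_0}\sqrt{\frac{2y}n}+\frac{4y}{3n}\le\sqrt2\,\sigma(Z)\zeta+10\rho+\frac83\zeta^2.$$
By (2), $\sqrt2\sigma\zeta\le\sqrt2\hat\sigma\zeta+4\rho+3\zeta^2+\sqrt2\zeta^{3/2}$. Since $\zeta^2\le\zeta^{3/2}$, the claim follows.

2. By the quantile transform, it suffices to treat four uniform empirical distribution functions. Note that $\lambda\log\lambda-\lambda+1\ge(\sqrt\lambda-1)^2$. By Wellner's inequality, $|\sqrt{F_n(u)}-\sqrt u|\le3\zeta$ on $[a,2a]$, except with probability $2e^{-9\ell/2}$. Use $a=2^{-k}$ for $1\le k\le\lceil\log_2n\rceil$. For smaller $u$, monotonicity gives the bound $3\zeta+n^{-1/2}\le4\zeta$. As $1+\log_2n\le2e^\ell$, the total failure probability is at most $16e^{-7\ell/2}\le e^{-\ell}$.

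3. Given the kept values $x_i$, the labels are independent with means $s(x_i)$. Their squared coefficients in $\sum_{k\in J}S_k$ add up to $\sum_{k,k'\in J}2^{-|k-k'|/2}\le6|J|$. Apply Hoeffding's inequality for both signs, both orders and at most $4e^{2\ell}$ intervals. The failure probability is at most $16e^{2\ell-16\ell/3}\le e^{-\ell}$. ∎

*Proof of a).* For a private pair, no rule fires on these events. For R1, this is because $\mathbb EZ\le0$. For R2,
$$U_h(\hat Q(A^c))\ge Q(A^c)\ge f(P(A))\ge f(U_h(\hat P(A))).$$
For R3, privacy means $1-\pi\le s\le\pi$ almost everywhere, so the conditional means are non-positive. Finally, $3\sum_{j\ge3}e^{-\ell_j}\le3\gamma/(5\log2)<\gamma$. ∎

*Proof of b).* The error pair has distance $\Delta$ from the closed convex set $\operatorname{graph}(f)+[0,\infty)^2$. The separating unit normal has non-negative coordinates with sum at most $\sqrt2$. Hence $\mathbb EZ_{t,A}\ge\Delta/\sqrt2$ for some $t$.

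Let $n^*$ be the bound in b), with a sufficiently large constant. For $n_j\ge n^*$, the right side of R1 is at most $\Delta/4$. Hoeffding's inequality then gives $\mathbb P(\tau>n_j)\le e^{-n_j\Delta^2/8}$. Thus $\mathbb P(\tau>k)\le e^{-k\Delta^2/16}$ for $k\ge2n^*$. Summing over $k$ proves b). ∎

### A.2 A dual description of the effect size

For $y<2$, let $\psi(y)=y^2/(2-y)$ and $\chi(y)=y+\psi(y)=2y/(2-y)$. The function $\chi$ is convex and strictly increasing. For $p,p'\ge0$,
$$2(\sqrt p-\sqrt{p'})^2-\{p'y-p\chi(y)\}=(2-y)\Big(\sqrt{p'}-\frac{2\sqrt p}{2-y}\Big)^2\ge0.\tag{3}$$
This yields the variational formula $2H^2(P,P')=\sup_a\{P'a-P\chi(a)\}$ (cf. [15]). The supremum is over measurable $a$ with values in a compact subset of $(-\infty,2)$. In particular, if $P'a+Q'b\ge c$ for all private pairs, then
$$I\ge c-P\chi(a)-Q\chi(b).\tag{4}$$
The next lemma shows that mixtures of likelihood ratio tests exhaust this bound.

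**Lemma A.2.** For every pair and every $\zeta>0$, there are a number $\bar v\ge0$, a step function $t:[0,\bar v]\to(0,1)$, functions
$$a(v)=a(0)+\int_0^vt(w)\,dw,\qquad b(v)=b(\bar v)+\int_v^{\bar v}(1-t(w))\,dw$$
with values below $2$, and a non-decreasing function $v(x)\in[0,\bar v]$ of $s(x)$, with the following property. Regard $a,b$ as functions on $\mathcal X$ through $v(x)$, and put $c=a(0)+b(\bar v)+\int_0^{\bar v}r(t(w))\,dw$. Then
$$c-P\chi(a)-Q\chi(b)\ge I-\zeta.\tag{5}$$
We can also require $t\le t_+<1$ if $f'(0+)>-\infty$, and $t\ge t_->0$ if $f'(z-)<0$. Here $t_\pm$ depend only on $f$.

With $A_w=\{x:v(x)>w\}$, these definitions give
$$c-a(x)-b(y)=\int_0^{\bar v}Z_{t(w),A_w}(x,y)\,dw.\tag{6}$$

*Proof. Step 1: minimax.* Let $\tilde P,\tilde Q$ be the laws of $s$ on $[0,1]$. The conditional law of $x$ given $s$ under $(P+Q)/2$ is a kernel that maps $\tilde P$ to $P$ and $\tilde Q$ to $Q$. Kernels preserve privacy and contract $H$, so $I\le I(\tilde P,\tilde Q)$.

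On $[0,1]$, continuous functions suffice in the variational formula by Lusin's theorem. Likewise, (1) can be checked with continuous $[0,1]$-valued functions in place of $1_A$. So the private pairs on $[0,1]$ form a weakly compact convex set. Apply Sion's theorem and then approximate uniformly by step functions. This gives step functions $a^*,b^*<2$ with
$$c^*-\tilde P\chi(a^*)-\tilde Q\chi(b^*)\ge I-\zeta,\qquad c^*:=\inf_{(P',Q')\text{ private}}(P'a^*+Q'b^*).$$

*Step 2: a polygon.* Take the coordinatewise minimal points of the convex hull of the range of $(a^*,b^*)$. They form a polygonal curve whose vertices, numbered $0,\dots,k$, lie in that range. Its edges are $w_i(t_i,-(1-t_i))$ with $w_i>0$ and $0<t_1<\dots<t_k<1$. This defines $\bar v=\sum w_i$ and $t,a,b,c$.

We show that $c\ge c^*$. Let $\alpha_i$ attain the minimum in $r(t_i)$. Since $t_i/(1-t_i)$ increases strictly, $\alpha_1\ge\dots\ge\alpha_k$. Let $U$ be uniform on $[0,1]$, and let $V\in[0,1]$ satisfy $\mathbb P(V>\alpha)=f(\alpha)$. Their likelihood ratio is non-increasing, so their laws form a private pair by the Neyman–Pearson lemma.

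Map $u\in[0,1]$ to a point where $(a^*,b^*)$ equals the vertex numbered $\#\{i:u\le\alpha_i\}$. The resulting private pair has
$$P'a^*+Q'b^*=a(0)+b(\bar v)+\sum_iw_i\{t_i\alpha_i+(1-t_i)f(\alpha_i)\}=c.$$

*Step 3: slopes.* If $f'(0+)>-\infty$, there is $t_+\in(1/2,1)$ with $r(t)=(1-t)f(0)$ for $t\ge t_+$. Shorten each edge with $t_i>t_+$ horizontally until $t_i=t_+$, keeping $a(0)$ fixed. This lowers the $a$-coordinates and changes neither the $b$-coordinates nor $c$.

If $f'(z-)<0$, there is $t_-\in(0,1/2)$ with $r(t)=tz$ for $t\le t_-$. Shorten the edges with $t_i<t_-$ vertically in the same way, keeping the last $b$-coordinate fixed.

*Step 4: monotonicity.* For each value of $s$, choose $v$ to minimize $(1-s)\chi(a(v))+s\chi(b(v))$. Since $\chi(b(v))-\chi(a(v))$ decreases strictly, this choice is non-decreasing in $s$. Every value of $(a^*,b^*)$ dominates a point of the curve. Integrating against $P+Q$ gives
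$$P\chi(a)+Q\chi(b)\le\tilde P\chi(a^*)+\tilde Q\chi(b^*),$$
and (5) follows. ∎

### A.3 Proof of Theorem 3.2 c)

We drop the index $m$. Put $L=\log\log(1/I)$, $\Gamma=L^{1/4}$ and $g=\eta\sqrt I/(10\Gamma)$. We need a witness with a nearly optimal ratio of mean to standard deviation. Its mean must also be large enough to absorb the remainder terms in R1.

**Lemma A.3.** For large $m$, some witness satisfies $\mathbb EZ\ge\sigma(Z)\sqrt{2(1-\eta)I}+g$.

*Proof.* Apply Lemma A.2 with $\zeta=I^2$. Choose a private pair $(P',Q')$ with $2H^2(P,P')+2H^2(Q,Q')\le I+I^2$. Lower-case letters denote densities with respect to a common dominating measure.

*Step 1: tail bounds.* By (6), $P'a+Q'b\ge c$. So by (5), the gaps in (3) for $a$ and $b$ have total integral at most $2I^2$.

Let $0<u\le1$, and suppose that $|\sqrt{p'/p}-1|\le u/6$ at some point. There the gap is convex in $y$, vanishes somewhere in $(-u,u)$, and is at least $pu^2/18$ at $y=\pm u$. Hence it is at least $pu^2/18$ for all $|y|\ge u$. The remaining points have $P$-measure at most $36H^2(P,P')/u^2$. The same argument applies to $Q$. Thus
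$$P(|a|\ge u)\le72I/u^2,\qquad Q(|b|\ge u)\le72I/u^2.\tag{7}$$

*Step 2: a central point.* Comparison with $(P',Q')$ gives $P(B)+Q(B^c)\ge2r(1/2)-o(1)$ uniformly in $B$. Also $r(1/2)>0$. Fix $M$ with $144/M^2<r(1/2)$ and take $B=\{|a|\ge M\sqrt I\}$. By (7), $B^c$ cannot be contained in $\{|b|\ge M\sqrt I\}$. So some $v_0$ satisfies $|a(v_0)|,|b(v_0)|\le M\sqrt I$.

*Step 3: the ends have small probability.* Put $u=\Gamma\sqrt I$, which tends to zero. The set where $|a(v)|\le u$ and $|b(v)|\le u$ is an interval $[v_-,v_+]$ containing $v_0$. Its length $\lambda$ is at most $4u$, because $a-b$ has slope one.

Let $E_+=\{v(x)>v_+\}$. This is an upper level set of $s$, so $P(E_+)\le Q(E_+)$. If it is non-empty, then $b(v_+)=-u$ or $a(v_+)=u$. We show that $Q(E_+)\to0$.

- If $b(v_+)=-u$, this follows from (7).
- If $a(v_+)=u$ and $f(0)=1$, then $P(E_+)\to0$ by (7). Hence $Q(E_+)\le1-f(P'(E_+))+o(1)\to0$.
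- If $a(v_+)=u$ and $f(0)<1$, tameness gives $t\le t_+$. Then $b(v_+)\le M\sqrt I-(\Gamma-M)\sqrt I\,(1-t_+)/t_+$, and (7) applies again.

The set $E_-=\{v(x)<v_-\}$ is symmetric. There one uses $Q'(E_-)\ge f(1-P'(E_-))$ if $z=1$, and $t\ge t_-$ otherwise. Therefore $E=E_+\cup E_-$ satisfies $(P+Q)(E)\to0$.

*Step 4: removing the ends.* Let $\bar a,\bar b$ be $a,b$ evaluated at $v(x)$ clipped to $[v_-,v_+]$. For a constant $\bar c$,
$$\bar Z:=\int_{v_-}^{v_+}Z_{t(w),A_w}\,dw=\bar c-\bar a(x)-\bar b(y).$$
The rest of the integral (6) has non-positive mean under the private pair $(P^\circ,Q^\circ)$ of Definition 3.1. That is,
$$c-\bar c\le P^\circ(a-\bar a)+Q^\circ(b-\bar b).$$
Let $G(y)=p^\circ y-p\chi(y)$. Passing to $(\bar c,\bar a,\bar b)$ therefore lowers the left side of (5) by at most $\int_E\{G(a)-G(\bar a)\}$, plus the analogous term for $Q$.

The function $G$ is concave, $G(0)=0$, and $G\le2(\sqrt p-\sqrt{p^\circ})^2$ by (3). If $\bar a$ lies between $0$ and $a$, then $G(\bar a)\ge\min\{0,G(a)\}$. Otherwise $|\bar a|\le M\sqrt I$, since $\bar a$ always lies between $a(v_0)$ and $a$. In both cases,
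$$G(a)-G(\bar a)\le2(\sqrt p-\sqrt{p^\circ})^2+M\sqrt I\,|p-p^\circ|+M^2Ip.$$
Each term integrates to $o(I)$ over $E$, by diffuseness, Cauchy–Schwarz and $P(E)\to0$. The term for $Q$ is handled in the same way. As $\psi(y)\ge y^2/(2+u)$ for $|y|\le u$, we obtain
$$\mathbb E\bar Z\ge(1-o(1))I+\sigma^2(\bar Z)/(2+u).$$

*Step 5: normalizing.* In particular $\lambda>0$. For $Z=\bar Z/\lambda$, the AM–GM inequality and $\lambda\le4\Gamma\sqrt I$ give
$$\mathbb EZ\ge\Big\{\frac{(1-\eta/2)I}\lambda+\frac{\lambda\sigma^2(Z)}{2+u}\Big\}+\frac{(\eta/2-o(1))I}\lambda\ge\sigma(Z)\sqrt{2(1-\eta)I}+\frac{\eta\sqrt I}{9\Gamma}.$$
The sets $A_w$ are nested and $t$ is a step function, so Riemann sums approximate $Z$ uniformly. By attainability, these sums equal witnesses almost surely. A sufficiently fine one satisfies the claim. ∎

*Proof of c).* Let $Z$ be this witness and $n^*=(1-\eta)^{-2}L/I$. For large $m$, every checkpoint $n_j\ge n^*$ has $\ell_j/n_j\le(1-\eta)I$. Apply Hoeffding's inequality to $Z$ and to $(Z-\mathbb EZ)^2$. With probability at least $1-2e^{-n_jg^2/2}$,
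$$\hat{\mathbb E}Z\ge\mathbb EZ-g/2\qquad\text{and}\qquad\hat\sigma^2(Z)\le\sigma^2(Z)+g.$$
On this event, the right side of R1 is at most
$$\sigma(Z)\sqrt{2(1-\eta)I}+\sqrt{2gI}+14\sqrt{DI/L}+8I^{3/4}.$$
The last three terms are $o(g)$, so R1 fires.

The first checkpoint $n'\ge n^*$ satisfies $n'\sim n^*$. We have shown that $\mathbb P(\tau>k)\le2e^{-kg^2/4}$ for all $k\ge n'$. Since $g^{-2}=O(\sqrt L/I)=o(n^*)$, it follows that $\mathbb P(\tau>n')\to0$ and $\mathbb E\tau\le(1+o(1))n^*$. As $\eta$ is arbitrary, c) follows. ∎

### A.4 Proof of Theorem 3.2 d)

For $\theta=e^{-u}$, put $k_u=\lfloor\eta^2/(4I_\theta)\rfloor$ and $K_u=\lfloor(1-\eta)N(I_\theta)\rfloor$. Fix a large $u_0$, and let $B$ be the set of $u\ge u_0$ at which d) fails.

Pinsker's inequality gives $\mathbb P_\theta(\tau'\le k_u)\le\gamma+\eta/2$. Hence $\mathbb P_\theta(k_u<\tau'\le K_u)>\eta/2$ for $u\in B$.

Under $\mathbb P_\theta$, the log-likelihood ratio of $K_u$ pairs has mean $(1-\eta+o(1))\log u$ and variance $O(\log u)$. By Chebyshev's inequality, it exceeds $(1-\eta/2)\log u$ with probability at most $\eta/4$. A change of measure yields
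$$\mathbb P_0(k_u<\tau'\le K_u)\ge(\eta/4)\,u^{-1+\eta/2},\qquad u\in B.$$
For a fixed value of $\tau'$, all $u\in[u_0,U]$ with $k_u<\tau'\le K_u$ satisfy $e^{2u}/C\le\tau'\le Ce^{2u}\log U$. So they lie in an interval of length $O(\log\log U)$. Integrating the last display over $B\cap[u_0,U]$ gives
$$|B\cap[u_0,U]|=O(U^{1-\eta/2}\log\log U)=o(U).\qquad∎$$

### A.5 Proof of Proposition 4.1

i) Privacy means that $Q(A)-e^\varepsilon P(A)\le\delta$ and $P(A)-e^\varepsilon Q(A)\le\delta$ for all $A$. Let $\delta+\zeta$ be the supremum of the left sides. Comparison with a nearby private pair shows that $0<\zeta=O(\sqrt I)$. It also shows that the measure $\min(P,Q)$ has mass at least $2r(1/2)-o(1)$. Let $R$ be its normalization and $w=\zeta/(\delta+\zeta)$.

Then $P^\circ=(1-w)P+wR$ and $Q^\circ=(1-w)Q+wR$ form a private pair. Their densities with respect to $P$ and $Q$ are $1+O(\sqrt I)$ uniformly. The integral in Definition 3.1 is therefore $O(I)\cdot(P+Q)(E)$.

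ii) Take $(P^\circ,Q^\circ)=(P_0,Q_0)$. If $\dot l\in L^2(P_0)$ is the score, the $P$-part of the integral is at most $\theta^2P_0(\dot l^21_E)+o(\theta^2)$. This is $o(\theta^2)$ because $P_0(E)\to0$. The $Q$-part is the same.

iii) The sets $E_m$ are eventually empty.

For the last assertion, write $\sigma^2=P_0a^2+Q_0b^2$. By Taylor expansion, both $\mathbb E_\theta\Lambda_\theta$ and $2H^2(P_\theta,P_0)+2H^2(Q_\theta,Q_0)$ equal $\theta^2\sigma^2/2+O(\theta^3)$. Also $|\Lambda_\theta|=O(\theta)$. Applying (4) to $(\theta a,\theta b)$ with $c=0$ gives $I_\theta\ge\theta^2\sigma^2/2-O(\theta^3)$. ∎

## B Proof of Theorem 3.4

For the upper bounds in B.1 and B.3, we use the last checkpoint not exceeding $n$. This changes only constants.

### B.1 The upper bound for every claim

Suppose that event 2 of Lemma A.1 holds and R2 does not fire. Put $h=8\sqrt{\ell/n}$, which is at most $1$ for large $n$, and write $U=U_h$. Since $U_{h/2}\circ U_{h/2}\le U$, we have $U(Q(A^c))\ge f(U(P(A)))$ for all $A\in\mathcal C$. With $d(p)=U(p)-p\ge0$, this gives
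$$\mathbb EZ_{t,A}\le t\,d(P(A))+(1-t)\,d(Q(A^c)).$$
Insert this into (5) and (6), and substitute $y=a(w)$. Writing $p_y=P(a>y)$, we find that $I-\zeta$ is at most
$$\int_{-\infty}^2d(p_y)\,dy-P\psi(a)=\int_0^2\{d(p_y)-\psi'(y)p_y\}\,dy+\int_{-\infty}^0\{d(p_y)-|\psi'(y)|(1-p_y)\}\,dy,$$
plus the same expression for $Q$ and $b$. Here $\psi'(y)=4/(2-y)^2-1$. We bound the integrand in three ranges.

- For $|y|\le h$, it is at most $d(p_y)\le2h$.
- For $h<y<2$, we have $\psi'(y)\ge y$. So it is at most $h^2+2h\sqrt{p_y}-yp_y\le h^2+h^2/y$.
- For $y<-h$, put $\lambda=4/(2-y)^2$ and $q=1-p_y$. It is at most
$$\lambda q-(\sqrt q-h)_+^2\le\frac{\lambda h^2}{1-\lambda}=\frac{4h^2}{|y|(|y|+4)}.$$

Integrating and letting $\zeta\to0$ gives $I=O(h^2\log(2/h))=O(\ell\log n/n)$. So if $nI\ge C\log n\log\log n$ with $C$ large, R2 fires with probability at least $1-e^{-\ell}\to1$. ∎

### B.2 Approximate DP

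Consider any sequence of monotone pairs with $nI\ge(1+\eta)\log\log n$. Along subsequences on which $I$ is bounded away from zero, B.1 applies. Along subsequences with $I\to0$, we have $N(I)\le(1+o(1))n/(1+\eta)$. Then Proposition 4.1 i) and Theorem 3.2 c), used with $\eta/2$, give power tending to one.

The binary normal families of Section 4.1 are monotone. Apply Theorem 3.2 d) with some $\eta'<\min\{\eta,1-\gamma\}$, and put $n=\lfloor(1-\eta')N(I_\theta)\rfloor$. For arbitrarily large $n$, this gives a pair with $nI\ge(1-\eta)\log\log n$ and power at most $\gamma+\eta'<1$. ∎

### B.3 Pure DP

*Upper bound.* Let $s'$ be $s$ clipped to $[1-\pi,\pi]$, and let $\|\cdot\|$ be the norm of $L^2(P+Q)$. The number $\zeta=(P+Q)s'-1$ satisfies $|\zeta|\le\sqrt2\|s-s'\|$. Suppose $\zeta\ge0$, the other case being symmetric. Put
$$s''=(1-w)s'+w(1-\pi),\qquad w=\frac{\zeta}{\zeta+2\pi-1}.$$
Then $1-s''$ and $s''$ are the densities of a private pair with respect to $P+Q$, and both are at least $1-\pi$. Hence
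$$I\le\frac{4\|s-s''\|^2}{1-\pi}\le C_\varepsilon\|s-s'\|^2.$$

Now suppose that event 3 of Lemma A.1 holds and R3 does not fire. In decreasing order, the numbers $h_i=s(x_{(i)})-\pi$ are non-increasing. So $J=\{k:h_{2^k}>0\}$ is an interval. For $k\in J$, the conditional mean $m_k$ of $S_k$ is at least $2^{k/2}h_{2^k}$. Using singletons and $J$ itself in R3,
$$\sum_i(h_i)_+^2\le\sum_{k\in J}2^kh_{2^k}^2\le\max_{k\in J}m_k\cdot\sum_{k\in J}m_k\le64\,\ell\sqrt{1+\log_2n}.$$
Adding the bound for the other order gives $\sum_i(s-s')^2(x_i)=O(\ell\sqrt{\log n})$.

This is a sum of i.i.d. variables in $[0,1]$, and its mean is at least $nI/(2C_\varepsilon)$. As $nI\to\infty$, it exceeds half its mean with probability tending to one. So R3 fires with probability tending to one if $nI\ge C\sqrt{\log n}\log\log n$ with $C$ large.

*Lower bound.* We use the standard second-moment method. Here and in B.4 we construct non-increasing likelihood ratios. A change of sign makes the pairs monotone. We also use $\psi(y)\le y^2$ for $|y|\le1$.

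Let $P_0$ be uniform on $[0,1]$. Let $Q_0$ have density $e^\varepsilon$ on $[0,1-\pi]$ and $e^{-\varepsilon}$ on the rest. This pair is private. Put $k=\lfloor\sqrt{\log n}/3\rfloor$ and $\alpha_j=4^{-j}(1-\pi)$.

Split $\{1,\dots,2k^2\}$ into $2k$ consecutive blocks of length $k$. Form $S$ by choosing one index from every second block, uniformly and independently. For fixed $\zeta\in(0,1)$, define
$$u_S=\sum_{j\in S}\frac{\zeta}{\sqrt{n\alpha_j}}1_{[0,\alpha_j]},\qquad dP_S=(1-u_S+P_0u_S)\,dP_0.$$
Then $\sup u_S\to0$, and $dQ_0/dP_S$ is non-increasing.

Apply (4) with $a=u_S/12$, $b=-e^{-\varepsilon}a$ and $c=0$. The support of $u_S$ has length at most $1/2$, so $\operatorname{Var}_{P_0}u_S\ge P_0u_S^2/2$. Therefore
$$I(P_S,Q_0)\ge\frac{\operatorname{Var}_{P_0}u_S}{12}-\frac{3P_0u_S^2}{144}\ge\frac{P_0u_S^2}{48}\ge\frac{k\zeta^2}{48n}.$$

Let $S'$ be an independent copy of $S$. The likelihood ratio of the mixture of the $P_S^n$ to $P_0^n$ has second moment
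$$\mathbb E\{1+\operatorname{Cov}_{P_0}(u_S,u_{S'})\}^n\le\mathbb E\exp\Big(\zeta^2\sum_{i\in S,\,j\in S'}2^{-|i-j|}\Big)\le e^{k^22^{-k}}\Big(1+\frac{6\zeta^2}k\Big)^k.$$
The first factor accounts for indices in different blocks. The second uses $e^x\le1+2x$ on $[0,1]$ and $\mathbb E2^{-|i-j|}\le3/k$ within a block.

Hence the average power at time $n$ is at most $\gamma+(e^{6\zeta^2}-1)^{1/2}+o(1)$. For small $\zeta$, this is bounded away from one. ∎

### B.4 The lower bound for Gaussian DP

*Construction.* Let $g=1-f$, so that $g'(\alpha)=\exp\{-\mu\Phi^{-1}(\alpha)-\mu^2/2\}$ and $(\log g')'\le-\mu$. On $(0,2/3]$, the derivative $g'$ is bounded below, and Mills' ratio gives $g(\alpha)\le C\alpha g'(\alpha)$.

Put $d=\lfloor(\log_3n)/4\rfloor$ and $\beta_j=2\cdot3^{-j}$. The outputs are the ordered cells $[0,3^{-d}]$, $(3^{-j},\beta_j]$ and $(\beta_j,3^{1-j}]$, for $1\le j\le d$. Let $P_0$ give each cell its length, and let $Q_0$ give it the increment of $g$. All lengths are at least $n^{-1/4}$. So the likelihood ratio falls by a factor of at least $1+\mu n^{-1/4}/2$ from each cell to the next.

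Fix an integer $k>1/\eta$. Put $\zeta^2=d^{-1/k}$ and $\xi_j=\zeta\sqrt{3^j/n}$. For $\omega\in[-k,1]^d$, let $P_\omega$ give the left and right cell of scale $j$ the masses $3^{-j}(1-\omega_j\xi_j)$ and $3^{-j}(1+\omega_j\xi_j)$. The first cell is unchanged.

Since $\xi_j\le n^{-3/8}$, the likelihood ratio remains decreasing for large $n$. If all $\omega_j\le0$, every threshold has its error pair on or above $f$. The pair $(P_\omega,Q_0)$ is then private, by the Neyman–Pearson lemma and convexity of $f$.

*Effect size.* Let $S=\{j:\omega_j=1\}$ and $A_j=[0,\beta_j]$. For a small constant $\kappa>0$, put
$$a=\kappa\sum_{j\in S}\xi_j1_{A_j},\qquad b=-\kappa\sum_{j\in S}\frac{\xi_j}{g'(\beta_j)}1_{A_j}.$$
By concavity of $g$, private pairs satisfy $Q'(A_j)\le g(\beta_j)+g'(\beta_j)(P'(A_j)-\beta_j)$. So (4) applies with $c=P_0a+Q_0b$. We have $(P_0-P_\omega)a=\kappa|S|\zeta^2/n$. The bounds on $g$ and $g'$ give
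$$P_\omega a^2+Q_0b^2\le\frac{C\kappa^2\zeta^2}n\sum_{i,j\in S}3^{-|i-j|/2}\le\frac{4C\kappa^2|S|\zeta^2}n.$$
For small $\kappa$, it follows that $nI(P_\omega,Q_0)\ge\kappa|S|\zeta^2/2$.

*Two priors.* Put mass $2^{-k}\binom{k+1}i$ at the point $1-i$, for $0\le i\le k+1$. The odd $i$ define a probability measure $\nu_0$, and the even $i$ define $\nu_1$. Their first $k$ moments agree, because a $(k+1)$-th difference annihilates polynomials of degree $k$.

The measure $\nu_0$ is supported on $[-k,0]$ and has mass at least $2^{-k}$ at zero. Under $\nu_1^{\otimes d}$, we have $|S|\ge2^{-k-1}d$ with probability tending to one. On that event,
$$nI\ge\kappa2^{-k-2}d^{1-1/k}\ge(\log n)^{1-\eta}$$
for large $n$.

*Indistinguishability.* Condition on the scale of each $X_i$, whose law does not depend on $\omega$. With probability tending to one, every scale $j$ contains $N_j\le3n3^{-j}$ observations. Under either prior, the left-right patterns of different scales are independent.

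Let $M_0,M_1$ be their mixture densities at scale $j$, relative to fair coins. Then $M_0\ge2^{-k}$, because of the atom at zero. The squared Hellinger distance at this scale is therefore at most
$$2^k\,\mathbb E_{\rm fair}(M_1-M_0)^2=2^k\sum_{l>k}\binom{N_j}l\xi_j^{2l}\Big(\int\omega^l\,d(\nu_1-\nu_0)\Big)^2\le2^{k+2}\sum_{l>k}\frac{(3k^2\zeta^2)^l}{l!}.$$
This is $O(\zeta^{2k+2})$. The sum over all $d$ scales is $O(d^{-1/k})$, so the total variation distance between the two mixtures tends to zero.

All pairs drawn from $\nu_0^{\otimes d}$ are private. Hence the average power at time $n$ under $\nu_1^{\otimes d}$ is at most $\gamma+o(1)$. It follows that some monotone pair with $nI\ge(\log n)^{1-\eta}$ is rejected by time $n$ with probability at most $\gamma+o(1)$. ∎
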